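\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}_1}

\title{Monotonicity and Efficiency of Optimal Continuous Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal estimands for continuous treatments weight by outcome precision, and their derivative weights are non-negative. They can nevertheless fall, and change sign, when a treatment becomes more effective for some individuals and less effective for none. We determine which estimands rule this out and what it costs. For bounded doses and outcomes, we characterize all such monotone estimands that are continuous in the outcome law. If no unit is untreated, those that ignore the origin of the outcome scale depend on the outcome only through its conditional mean. With atomless covariates and outcome variance in $[c_1,c_2]$, a continuous monotone summary can be efficient at all constant-effect laws if and only if almost every stratum with a varying dose has a mass of untreated units. We construct such a summary and, under standard rate conditions, a Debiased Machine Learning estimator. Without untreated units, the smallest worst-case variance ratio is exactly $(c_1+c_2)^2/(4c_1c_2)$, and partially linear regression attains it.
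\end{abstract}

\section{Introduction}\label{sec:intro}

The effect of a dose, a price or a transfer is usually reported as a single number, and that number is then compared across sites, years and versions of a program. The standard summary is a weighted average of the derivative of the outcome regression with respect to the dose. The weights determine both the population that is described and the precision with which the summary can be estimated.

One line of work chooses the weights for precision. \citet{crump2006} and \citet{li2018} do so for binary treatments, and \citet{hines2023} for continuous ones. The optimal weights are inversely proportional to the conditional variance of the outcome. \citet{hines2023} find this dependence hard to interpret and recommend estimands that avoid it. \citet{yu2026} defends the optimal estimand. He shows that its derivative weights are always non-negative, derives its influence function and constructs an estimator. Non-negativity is the usual test of causal interpretability \citep{blandhol2022,borusyak2024,goldsmith2024}, and the optimal estimand passes it.

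Non-negativity, however, is a statement about one population. A comparison needs more. Suppose that the treatment is improved, so that each individual's marginal effect rises or stays the same at every dose, while covariates, doses and untreated outcomes are unchanged. We call an estimand \emph{monotone} if it can never fall after such a change. When the weights are fixed, this is the same as non-negativity. Precision weights are not fixed, because an improvement also changes the outcome variance. Section~\ref{sec:example} gives an improvement that moves the optimal estimand from $1/2$ to $-5/13$. The question is whether this is a flaw of one formula or the price of efficiency itself.

Requirements of this kind have a long history. \citet{bickel1975} ask a measure of location to respect stochastic order, and then compare such measures by their efficiency. \citet{borch1969} shows that mean--variance criteria violate that order, and \citet{maccheroni2009} repair them. \citet{chen2024} prove an impossibility theorem for treatment effect parameters that concerns units of measurement, and \citet{lau2026} shows that inverse-variance weighting across several outcomes can give negative weights. To our knowledge, monotonicity in individual effects has not been characterized for continuous treatments, and its cost in efficiency is not known.

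Our first contribution is a characterization. For a bounded dose with any distribution, it covers every functional of the observed law of a bounded outcome that satisfies a weak continuity condition. The functional need not be linear, smooth or a weighted average. Monotonicity is equivalent to respecting an explicit order on observed laws (Theorem~\ref{thm:order}). If no unit is untreated, a monotone estimand that ignores the origin of the outcome scale can depend on the outcome only through its conditional mean. It can use neither the variance nor any other feature of the errors.

Our second contribution is to determine the cost. We consider continuous estimands that return the common effect when effects are constant, atomless covariates, and outcome variances in $[c_1,c_2]$. A monotone estimand can be efficient at every constant-effect law if and only if almost every stratum in which the dose varies has a mass of untreated units (Theorem~\ref{thm:iff}). Without untreated units, the best worst-case variance ratio is exactly $(c_1+c_2)^2/(4c_1c_2)$, and Partially Linear Regression (PLR) attains it. The transition is gradual. With bounded errors and a small amount $h$ of effect heterogeneity, it occurs when the untreated share, if comparable across strata, is of order $h^2$ (Theorem~\ref{thm:price}).

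Our third contribution is the estimand behind the positive results. It replaces the outcome variance by a \emph{tempered} variance, which discounts large errors where the constant-effect model fits badly. It has non-negative derivative weights, and it is monotone when there are enough untreated units relative to its tuning constant (Theorem~\ref{thm:temper}). For bounded outcomes and $o_P(n^{-1/4})$ nuisance errors, we give a root-$n$ Debiased Machine Learning (DML) estimator (Theorem~\ref{thm:dml}).

Section~\ref{sec:mono} defines and characterizes monotone estimands. Section~\ref{sec:optim} studies their efficiency, Section~\ref{sec:est} treats estimation, and Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs.

\section{Monotone Estimands for Continuous Treatments}\label{sec:mono}

We observe independent copies of $O_i=(Y_i,D_i,X_i)\sim P$, where $D_i\in[0,1]$ is the dose and $X_i\in\mathbb{R}^p$ is a vector of covariates. Dose $0$ means no treatment. The law $Q$ of $(D_i,X_i)$ is the \emph{design}. It may have atoms and gaps. We write
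\[
\pi(x)=Q(D_i=0\mid X_i=x),\qquad e(x)=\E[D_i\mid X_i=x],\qquad v=\E[\Var(D_i\mid X_i)],
\]
and assume that $v>0$. Let $F_{d,x}$ be the conditional law of the outcome, with mean $\mu(d,x)$ and variance $\sigma^2(d,x)$, and let $\varepsilon_i=Y_i-\mu(D_i,X_i)$. A law has \emph{constant effect} $\theta$ if $\mu(d,x)=\theta d+g(x)$ for some $g$. Statements about $(d,x)$ hold $Q$-almost everywhere.

\subsection{Improvements and the Statistical Target}

An \emph{estimand} is a real functional $T(P)$, defined at least on the laws with a bounded outcome. The following properties refer to a given design $Q$.

\begin{definition}[Monotonicity]\label{def:mono}
An improvement is a pair of bounded Lipschitz potential outcome curves $Y_i(\cdot)$ and $\tilde Y_i(\cdot)$, jointly independent of $D_i$ given $X_i$, such that for every unit
\[
\tilde Y_i(0)=Y_i(0)\qquad\text{and}\qquad d\mapsto\tilde Y_i(d)-Y_i(d)\ \text{ is nondecreasing}.
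\]
Let $P$ and $\tilde P$ be the laws of $(Y_i(D_i),D_i,X_i)$ and $(\tilde Y_i(D_i),D_i,X_i)$. An estimand is monotone if $T(P)\le T(\tilde P)$ for every improvement.
\end{definition}

Let $\cW$ denote the 1-Wasserstein distance.

\begin{assumption}[Continuity]\label{ass:cont}
If $P_m$ and $P$ have design $Q$ and uniformly bounded outcomes, and $\E[\cW(F^{m}_{D_i,X_i},F_{D_i,X_i})]\to0$, then $T(P_m)\to T(P)$.
\end{assumption}

This holds for $\E[\alpha(D_i,X_i)Y_i]$ with any fixed integrable $\alpha$. It also holds for precision-weighted estimands once the variance is bounded below by a trimming constant.

\subsection{The Non-Monotonicity of Precision Weights}\label{sec:example}

A \emph{balancing weight} is a square-integrable $\alpha(D_i,X_i)$ with $\E[\alpha\mid X_i]=0$ and $\E[\alpha D_i]=1$. The estimand $\E[\alpha Y_i]$ averages $\partial_d\mu$ against the derivative weight $W_\alpha(d,x)=\E[\alpha\,\I(D_i>d)\mid X_i=x]$. For a positive function $\omega(d,x)$, let $e_\omega=\E[\omega D_i\mid X_i]/\E[\omega\mid X_i]$ and
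\begin{equation}\label{eq:wls}
\alpha_\omega=\frac{\omega\,(D_i-e_\omega)}{\E[\omega\,(D_i-e_\omega)^2]},\qquad \tau_\omega=\E[\alpha_\omega Y_i].
\end{equation}
Then $W_{\alpha_\omega}\ge0$, since $\alpha_\omega$ has conditional mean zero and changes sign once \citep[Remark 2]{yu2026}. The choice $\omega=1$ gives the PLR coefficient of \citet{robinson1988}. The choice $\omega=\sigma^{-2}$ gives the optimal estimand $\tau^*$. Its weight is the unique balancing weight that minimizes $\E[\alpha^2\sigma^2]$ \citep[Theorem 2]{hines2023}, and the minimum is $1/K_P$, where
\[
K_P=\min_g\ \E\big[\sigma^{-2}(D_i,X_i)\,(D_i-g(X_i))^2\big].
\]

To see that $\tau^*$ is not monotone, take two equally likely strata and assign $D_i\in\{0,1\}$ by a fair coin. Let $Y_i(d)=Z_i+\beta_id$, where $Z_i$ is a fair sign. The effect $\beta_i$ is $-1$ in the first stratum and $2$ in the second. The estimand weights strata by $1/\{\sigma^2(0,x)+\sigma^2(1,x)\}$, so $\tau^*=1/2$. Now raise $\beta_i$ from $2$ to $12$ for a random tenth of the second stratum. That stratum's mean effect becomes $3$ and its treated variance becomes $10$. Hence
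\[
\tau^*=\frac{-1/2+3/11}{1/2+1/11}=-\frac5{13}.
\]
The PLR coefficient rises from $1/2$ to $1$.

\subsection{Characterization}

For two laws with design $Q$, write $P\preceq\tilde P$ if
\begin{itemize}
\item[(i)] $\tilde F_{d,x}$ stochastically dominates $F_{d,x}$, with equality when $d=0$; and
\item[(ii)] $\tilde\mu-\mu$ has a version that is nondecreasing in $d$.
\end{itemize}
The equality in (i) has no content in strata where $\pi(x)=0$.

\begin{theorem}[Characterization of Monotone Estimands]\label{thm:order}
Suppose Assumption~\ref{ass:cont} holds. Then $T$ is monotone if and only if $T(P)\le T(\tilde P)$ for all laws $P\preceq\tilde P$ with bounded outcomes.
\end{theorem}

The theorem is in the spirit of \citet{strassen1965}, but $P\preceq\tilde P$ does not produce a single coupling. For example, start from an outcome that is identically zero. Raise it by $1$ for everyone at a low dose, and by $10$ for a tenth of the units at a higher dose. Conditions (i) and (ii) hold, and no improvement generates this change. The proof uses a long chain of improvements instead. Between two links, it changes the dependence among potential outcomes at different doses, which the data do not identify.

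\begin{corollary}[No Untreated Units]\label{cor:mean}
Suppose that $Q(D_i=0)=0$, that Assumption~\ref{ass:cont} holds, and that $T$ is unchanged when a constant is added to the outcome. Then $T$ is monotone if and only if, on laws with bounded outcomes, $T(P)=\mathcal T(\mu)$ for a map $\mathcal T$ such that $\mathcal T(\mu)\le\mathcal T(\tilde\mu)$ whenever $\tilde\mu-\mu$ is nondecreasing in $d$.
\end{corollary}

Corollary~\ref{cor:mean} excludes every attempt to gain precision from the error distribution, whether through variance weights or through a robust loss function. With untreated units there is more room, but not for estimands of the usual form.

\begin{corollary}[Weights That Ignore the Regression Function]\label{cor:linear}
Suppose that $T(P)=\E[\alpha_PY_i]$ satisfies Assumption~\ref{ass:cont}, where the balancing weight $\alpha_P$ depends only on the design and the conditional laws of $\varepsilon_i$. If $T$ is monotone, then on laws with bounded outcomes $\alpha_P$ depends on these conditional laws only at $d=0$.
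\end{corollary}

Such an estimand may use the variance among the untreated. To use the variance among the treated, its weights must also depend on $\mu$.

\begin{remark}
\citet{yu2026} assumes only mean independence, which allows selection on variance. Under that assumption an improvement still gives $P\preceq\tilde P$. By Theorem~\ref{thm:order}, a continuous estimand that is monotone under full independence is therefore monotone under mean independence as well.
\end{remark}

\section{Optimal Monotone Estimands}\label{sec:optim}

\subsection{Efficiency Criterion and Regularity Conditions}

We call $T$ a \emph{summary} if it satisfies Assumption~\ref{ass:cont} and equals $\theta$ at every law with constant effect $\theta$. The second requirement holds for any normalized average of $\partial_d\mu$.

A summary is \emph{regular} at $P$ if there is a mean-zero $\phi\in L_2(P)$ such that $\frac{d}{dt}T(P_t)|_{t=0}=\E[\phi s]$ for every submodel $dP_t=(1+ts)\,dP$ with a bounded mean-zero score $s$. Its nonparametric efficiency bound is then $V_T(P)=\E[\phi^2]$. Otherwise we set $V_T(P)=\infty$. Our lower bounds use only submodels that keep the design fixed, so they also apply when the design is known.

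Fix $0<c_1<c_2$. Let $\cP^\circ$ be the set of constant-effect laws with design $Q$, a bounded outcome, and $c_1\le\sigma^2\le c_2$. On $\cP^\circ$, the quantity $1/K_P$ is the efficiency bound of \citet{chamberlain1992}, and every summary has $V_T(P)\ge1/K_P$. We measure inefficiency by the ratio $K_PV_T(P)$. The Kantorovich constant
\[
\Lambda=\frac{(c_1+c_2)^2}{4c_1c_2}
\]
is the classical bound on this ratio for least squares \citep[see][]{watson1967}.

\subsection{Tempered Precision Weights}\label{sec:temper}

The example in Section~\ref{sec:example} works because a small gain in the mean can bring a large gain in the variance. The damage is proportional to the distance between a stratum's effect and the common fit. We therefore truncate the squared error in the manner of \citet{huber1964}, at a level inversely proportional to that distance.

Fix a smooth, positive, nonincreasing function $\varpi$ on $[0,\infty)$ that equals $1/s$ on $[c_1,c_2]$ and is constant for large $s$. Fix bounded measurable functions $\kappa(x)>0$ and $b(x)\ge1$. For a candidate residual $r\in\mathbb R$, define at each $(d,x)$
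\begin{equation}\label{eq:temper}
H(y,r)=\frac{y^2}{\sqrt{1+r^2y^2/\kappa^2}},\qquad S(r)=\E[H(\varepsilon_i,r)\mid d,x],\qquad \lambda(r)=r\,\varpi(S(r)).
\end{equation}
The tempered variance $S(r)$ equals $\sigma^2$ when $r=0$. Let $w_i=b(X_i)$ if $D_i=0$, and $w_i=1$ otherwise. The default is $b\equiv1$, and larger values give extra weight to the untreated.

\begin{definition}[Tempered Estimand]
The tempered estimand $\tau^\dagger(P)$ is the value of $\theta$ in the solution $(\theta,g)$ of
\begin{equation}\label{eq:normal}
\E[w_i\lambda(r_i)\mid X_i]=0,\qquad \E[w_i\lambda(r_i)D_i]=0,\qquad r_i=\mu(D_i,X_i)-\theta D_i-g(X_i).
\end{equation}
\end{definition}

At the solution, write $S_i=S(r_i)$, let $e^\dagger$ be $e_\omega$ for $\omega=w_i\lambda'(r_i)$, and put
\[
\chi_i=\lambda'(r_i)-r_i\varpi'(S_i)\,\E[\partial_yH(\varepsilon_i,r_i)\mid D_i,X_i],\qquad J=\E[w_i\lambda'(r_i)(D_i-e^\dagger)^2].
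\]

\begin{theorem}[Tempered Precision Weights]\label{thm:temper}
Suppose $\E[Y_i^2]<\infty$. Then \eqref{eq:normal} has a unique square-integrable solution, and there is a constant $C_0$, depending only on $\varpi$, such that the following hold.
\begin{itemize}
\item[(a)] $\tau^\dagger$ is a summary. It has the form \eqref{eq:wls} with $\omega=w_i\varpi(S_i)$, so its derivative weights are non-negative.
\item[(b)] Suppose $C_0\kappa(x)\le\min\{1,b(x)\pi(x)\}$ wherever $\Var(D_i\mid X_i=x)>0$. Then $P\preceq\tilde P$ implies $\tau^\dagger(P)\le\tau^\dagger(\tilde P)$. In particular, $\tau^\dagger$ is monotone.
\item[(c)] If $\sigma^2$ is bounded, then $\tau^\dagger$ is regular, with influence function $\psi/J$, where
\begin{equation}\label{eq:score}
\psi=w_i(D_i-e^\dagger)\Big\{r_i\varpi(S_i)+\chi_i\varepsilon_i+r_i\varpi'(S_i)\big(H(\varepsilon_i,r_i)-S_i\big)\Big\}.
\end{equation}
\item[(d)] If $b\equiv1$, then $V_{\tau^\dagger}(P)=1/K_P$ at every constant-effect law with $c_1\le\sigma^2\le c_2$.
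\end{itemize}
\end{theorem}

Theorem~\ref{thm:temper} does not require a bounded outcome. The influence function of $\tau^*$ is quadratic in $\varepsilon_i$ \citep[Theorem 2]{yu2026}, so under heterogeneous effects its variance involves fourth moments. The function \eqref{eq:score} grows at most linearly in $\varepsilon_i$, and second moments suffice.

\subsection{The Role of Untreated Units}

\begin{theorem}[Compatibility of Monotonicity and Efficiency]\label{thm:iff}
Suppose the law of $X_i$ is atomless.
\begin{itemize}
\item[(a)] There is a monotone summary with $V_T(P)=1/K_P$ for all $P\in\cP^\circ$ if and only if $\pi(x)>0$ for almost every $x$ with $\Var(D_i\mid X_i=x)>0$.
\item[(b)] Suppose $Q(D_i=0)=0$, and let $T$ be a monotone summary that is regular on $\cP^\circ$. For each $\theta$ there is one balancing weight $\alpha$ such that $V_T(P)\ge\E[\alpha^2\sigma^2]$ at every $P\in\cP^\circ$ with effect $\theta$. Moreover,
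\[
\sup_{P\in\cP^\circ}K_PV_T(P)\ \ge\ \Lambda\,v\,\E[\alpha^2]\ \ge\ \Lambda .
\]
The second inequality is strict unless $\alpha=(D_i-e(X_i))/v$. For the PLR coefficient the supremum equals $\Lambda$.
\end{itemize}
\end{theorem}

Part (b) does not assume invariance to the origin of the outcome. It is a Gauss--Markov theorem in which monotonicity replaces linearity. Without untreated units, the weight of a monotone summary cannot adapt to the variance function, and the PLR weight is the unique minimax choice.

Theorem~\ref{thm:iff} also separates binary from continuous treatments. A binary treatment with overlap always has untreated units, so efficiency and monotonicity are compatible. For a dose with a density they are not. Bunching at zero restores compatibility.

\subsection{The Price of Monotonicity under Heterogeneity}

Theorem~\ref{thm:iff} treats any positive untreated share alike, because it evaluates precision only at constant effects. We now allow some heterogeneity. Fix $B\ge\sqrt{c_2}$. Let $\cP_h$ be the set of laws with design $Q$ and a bounded outcome such that
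\[
|\varepsilon_i|\le B,\qquad c_1\le\sigma^2\le c_2,\qquad \min_{\theta,g}\|\mu-\theta D_i-g(X_i)\|_2\le h .
\]
The \emph{price of monotonicity} is
\[
\Pi(Q,h)=\inf_{T}\ \sup_{P\in\cP_h}K_PV_T(P),
\]
where the infimum is over monotone summaries. Write $\bar\pi=\E[\pi(X_i)]$ and $\underline\pi=\operatorname{ess\,inf}\pi(X_i)$.

\begin{theorem}[The Price of Monotonicity]\label{thm:price}
Consider a sequence of pairs $(Q,h)$ with atomless covariates, $v\ge c_3>0$ and $0<h\to0$.
\begin{itemize}
\item[(a)] If $\underline\pi/h^2\to\infty$, then $\Pi(Q,h)\to1$.
\item[(b)] If $\bar\pi/h^2$ is bounded, then $\liminf\Pi(Q,h)>1$.
\item[(c)] If $\bar\pi/h^2\to0$, then $\Pi(Q,h)\to\Lambda$.
\end{itemize}
In particular, if $\underline\pi\ge c\,\bar\pi$ for a fixed $c>0$, then $\Pi(Q,h)\to1$ if and only if $\bar\pi/h^2\to\infty$.
\end{theorem}

The threshold has a simple source. Precision weighting moves the estimand by an amount of order $h$ when the variance changes. A monotone estimand must cover this movement with weight of order $h$ on the contrast between treated and untreated units. Estimating that contrast adds variance of order $h^2/\bar\pi$.

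\begin{remark}
The lower bounds in (b) and (c) use a single improvement. It preserves every unit's rank, and it raises individual slopes by at most $2\sqrt{c_2}/\nu$ on an interval $[0,\nu]$. If monotonicity is required only for such improvements, the same bounds hold with $Q(D_i<\nu)$ in place of $\bar\pi$. We do not determine the limit of $\Pi$ when $\bar\pi/h^2$ tends to a positive constant.
\end{remark}

\section{Semiparametric Estimation via DML}\label{sec:est}

Take $b\equiv1$ and a constant $\kappa$. By Theorem~\ref{thm:temper}, the target is monotone whenever $C_0\kappa\le\underline\pi$, so only a lower bound on the untreated share is needed. Collect the unknown quantities in $\eta=(\theta,g,\mu,S,\chi,e^\dagger)$. Write $\psi(O_i;\eta)$ for \eqref{eq:score}, with $r_i=\mu-\theta D_i-g$ and $\varepsilon_i=Y_i-\mu$ computed from $\eta$. We use cross-fitting as in \citet{chernozhukov2018}.

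\begin{enumerate}
\item Split the sample into a fixed number of folds $\mathcal I_k$ of equal size.
\item For each fold, use the other observations to form estimates $\hat\eta_k$ and $\hat J_k$. One can estimate the conditional law of the outcome, solve the sample version of \eqref{eq:normal}, and substitute.
\item Let $\hat\tau^\dagger$ be the average over folds of
\[
\hat\theta_k+\hat J_k^{-1}\,|\mathcal I_k|^{-1}\sum_{i\in\mathcal I_k}\psi(O_i;\hat\eta_k).
\]
\end{enumerate}

\begin{theorem}[Asymptotic Normality]\label{thm:dml}
Suppose that the outcome and the components of $\hat\eta_k$ are bounded by a constant, that $\hat S_k\ge0$, and that $\hat J_k$ and every component of $\hat\eta_k$ have $L_2(Q)$ error $o_P(n^{-1/4})$. Then
\[
\sqrt n\,(\hat\tau^\dagger-\tau^\dagger)\xrightarrow{d}\mathcal N\big(0,\ \E[\psi^2]/J^2\big),
\]
and the cross-fitted sample average of $\psi(O_i;\hat\eta_k)^2/\hat J_k^2$ consistently estimates the variance.
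\end{theorem}

These conditions have the same form as Condition A of \citet[Theorem 3]{yu2026}, with additional nuisance components. As there, the rates are assumed. Constant effects are not.

\section{Conclusion}\label{sec:conclusion}

Non-negative weights do not guarantee that a better treatment receives a larger estimand. Among continuous summaries, whether this guarantee is compatible with precision weighting depends on the share of untreated units.

Without untreated units, the results support the recommendation of \citet{hines2023} to avoid variance weights. No monotone summary has a better worst-case variance ratio under constant effects than the PLR coefficient. With untreated units in every stratum, the efficiency sought by \citet{yu2026} can be combined with monotonicity, provided that the variance is tempered. Under heterogeneous effects the tempered estimand depends on $\kappa$ and $\varpi$, so these should be fixed in advance and kept the same across the populations being compared.

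\appendix
\numberwithin{equation}{section}

\section{Appendix: Proofs}

We drop unit subscripts. The letter $C$ denotes a constant that may change between lines, and $Z$ is a fair sign independent of $(D,X)$. We use two classical results. Kantorovich's inequality states that $\E[\xi]\,\E[1/\xi]\le\Lambda$ if $c_1\le\xi\le c_2$. Lyapunov's convexity theorem implies that, for two finite atomless measures, some set carries exactly half of each.

\subsection{Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Under an improvement, $F_{d,x}$ and $\tilde F_{d,x}$ are the laws of $Y(d)$ and $\tilde Y(d)$ given $X=x$. The difference $\tilde Y(d)-Y(d)$ is nondecreasing and vanishes at $0$. Hence $P\preceq\tilde P$, which proves sufficiency.

For necessity, let $T$ be monotone and let $P\preceq\tilde P$ have outcomes in $[-R,R]$.

\emph{Step 1: Discretization.} Let $M$ be a power of two. Form the blocks $I_0=\{0\}$ and $I_j=((j-1)/M,\,j/M]$ for $1\le j\le M$. Let $F_{j,x}$ and $\tilde F_{j,x}$ be the outcome laws given $X=x$ and $D\in I_j$. If $I_0$ has conditional probability zero, let both laws be a point mass at zero. If another block has conditional probability zero, give it the pair of laws of the preceding block.

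Then $\tilde F_{j,x}$ dominates $F_{j,x}$, with equality for $j=0$, and the difference of their means is nondecreasing in $j$. Replace $F_{j,x}$ by the uniform law on the $m$ points
\[
y_{jl}(x)=m\int_{(l-1)/m}^{l/m}F_{j,x}^{-1}(u)\,du,\qquad l=1,\dots,m,
\]
and define $\tilde y_{jl}(x)$ in the same way. This preserves means, so
\begin{equation}\label{eq:gains}
\tilde y_{jl}\ge y_{jl},\qquad 0=\Gamma_0\le\Gamma_1\le\dots\le\Gamma_M,\qquad\text{where }\Gamma_j=\sum_l(\tilde y_{jl}-y_{jl}).
\end{equation}

Call the resulting laws $P^{M,m}$ and $\tilde P^{M,m}$. They converge to $P$ and $\tilde P$ in the sense of Assumption~\ref{ass:cont} as $M,m\to\infty$. Indeed, the second replacement moves each conditional law by at most $2R/m$ in $\cW$. For the first, apply martingale convergence to the conditional distribution function at each $y$, and integrate over $y\in[-R,R]$. It therefore suffices to show that $T(P^{M,m})\le T(\tilde P^{M,m})$.

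\emph{Step 2: A chain of elementary moves.} Fix $x$ and run a clock from time zero. In every block $j$, raise $y_{j1}$ at unit speed until it reaches $\tilde y_{j1}$, then raise $y_{j2}$, and so on. Block $j$ stops at time $\Gamma_j$.

Let $0=t_0\le t_1\le\dots\le t_{mM}$ list zero and the times at which the points of blocks $1,\dots,M$ reach their targets. These are the sorted partial sums of the gains, so they are measurable in $x$. Let $P_k$ be the law that uses, in stratum $x$, the positions at time $t_k(x)$. Then $P_0=P^{M,m}$ and $P_{mM}=\tilde P^{M,m}$.

Between $t_k$ and $t_{k+1}$, the moving blocks are those with $\Gamma_j>t_k$. By \eqref{eq:gains}, they form an upper set of blocks that excludes $I_0$. Each of them moves one point by the same amount $t_{k+1}-t_k$.

\emph{Step 3: Each move is a limit of improvements.} Fix $k$. In each moving block, relabel the points so that the moving one comes first. Let $U$ be uniform on $\{1,\dots,m\}$ and independent of $(D,X)$. For $d\in I_j$, let $Y(d)$ and $\tilde Y(d)$ be the positions of the $U$-th point of block $j$ at times $t_k$ and $t_{k+1}$.

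These curves generate $P_k$ and $P_{k+1}$. Their difference is zero if $U\ne1$. If $U=1$, it is $t_{k+1}-t_k$ times the indicator of the moving blocks. In both cases it is nondecreasing in $d$ and vanishes at $0$.

The curves are left-continuous step functions. Replace $Y(d)$ by $\nu^{-1}\int_{d-\nu}^dY(u\vee0)\,du$, and do the same for $\tilde Y$. The new pair is an improvement. As $\nu\downarrow0$, it converges boundedly to the old pair at every $d$. Monotonicity and Assumption~\ref{ass:cont} give $T(P_k)\le T(P_{k+1})$. Chaining these inequalities completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Let $T$ be monotone and let $\tilde\mu-\mu$ be nondecreasing in $d$. Add a constant to $\tilde Y$ so that its support lies above that of $Y$. This leaves $T(\tilde P)$ unchanged. Since $Q(D=0)=0$, it also gives $P\preceq\tilde P$. Hence $T(P)\le T(\tilde P)$. If $\tilde\mu=\mu$, the reverse inequality holds too, so $T$ is a function of $\mu$. The converse follows from condition (ii).
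\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Take two families of error laws that are bounded by $R$ and agree at $d=0$. Let $\alpha$ and $\tilde\alpha$ be their weights. For a bounded function $\mu$, let $P$ have mean $\mu$ and the first errors. Let $\tilde P$ have mean $\mu+2R\,\I(d>0)$ and the second errors. Then $P\preceq\tilde P$, so
\[
\E[(\tilde\alpha-\alpha)\mu]\ge-2R\,\E[\tilde\alpha\,\I(D>0)].
\]
The right side does not depend on $\mu$, and $\mu$ can be multiplied by any scalar. Hence $\tilde\alpha=\alpha$.
\end{proof}

\subsection{The Tempered Estimand}

\begin{proof}[Proof of Theorem~\ref{thm:temper}]
With $z=ry/\kappa$, differentiation gives $r\,\partial_rH=-Hz^2/(1+z^2)$ and $\partial_yH=y(2+z^2)(1+z^2)^{-3/2}$. Therefore
\begin{equation}\label{eq:H}
0\le-r\,\partial_rH\le H\le y^2,\qquad |r|H\le\kappa|y|,\qquad |r\,\partial_yH|\le2\kappa .
\end{equation}
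By dominated convergence, $\lambda$ is continuously differentiable, with
\[
\lambda'(r)=\varpi(S(r))+\varpi'(S(r))\,\E[r\,\partial_rH(\varepsilon,r)\mid d,x].
\]
It follows that $\underline a\le\lambda'\le\bar a$, where $\underline a=\inf\varpi>0$ and $\bar a=\sup_s\{\varpi(s)+s|\varpi'(s)|\}<\infty$. Put $L=4\|\varpi'\|_\infty$ and $C_0=4L\bar a/\underline a^2$.

The space $\mathcal L=\{\theta D+g(X):g\in L_2\}$ is closed in $L_2(Q)$, because $\|\theta D+g\|_2^2\ge\theta^2v$. The functional $\ell\mapsto\E[w\int_0^{\mu-\ell}\lambda(r)\,dr]$ is continuous and strongly convex on $\mathcal L$. Its unique minimizer is the unique solution of \eqref{eq:normal}, which we may write as
\begin{equation}\label{eq:foc}
\E[w\lambda(r)\,\ell]=0\quad\text{for all }\ell\in\mathcal L .
\end{equation}

\emph{A comparison identity.} Let $P$ and $\tilde P$ have the same design, and put $\Delta=\tilde\mu-\mu$. Write
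\[
\tilde\lambda(\tilde r)-\lambda(r)=a\,(\tilde r-r)+\beta,\qquad \beta=\tilde\lambda(r)-\lambda(r),
\]
where $a\in[\underline a,\bar a]$ is a divided difference of $\tilde\lambda$. An optimal coupling of the two conditional laws has $\E|\tilde\varepsilon-\varepsilon|\le2\cW(F,\tilde F)$. The last bound in \eqref{eq:H} then gives
\[
|\beta|\le L\kappa\,\cW(F_{d,x},\tilde F_{d,x}).
\]
Let $\bar e=e_{wa}$, and apply \eqref{eq:foc} to both laws with $\ell=D-\bar e$. Since $\tilde r-r=\Delta-(\tilde\theta-\theta)D-(\tilde g-g)$, we obtain
\begin{equation}\label{eq:compare}
(\tilde\theta-\theta)\,\E[wa(D-\bar e)^2]=\E[w(D-\bar e)(a\Delta+\beta)].
\end{equation}
The expectation on the left is at least $\underline a\,v$.

\emph{Part (a).} Since $|\Delta|\le\cW(F,\tilde F)$, equation \eqref{eq:compare} gives $|\tilde\theta-\theta|\le C\,\E[\cW(F,\tilde F)]$. This implies Assumption~\ref{ass:cont}. Under a constant effect, $r=0$ solves \eqref{eq:normal}. Finally, \eqref{eq:foc} is the set of normal equations for least squares with weight $w\varpi(S)$, which gives the form \eqref{eq:wls}.

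\emph{Part (b).} Let $P\preceq\tilde P$. Stochastic dominance gives $\cW(F,\tilde F)=\Delta$, so $|\beta|\le L\kappa\Delta$. We show that the right side of \eqref{eq:compare} is non-negative conditionally on $X=x$. If the dose is degenerate in this stratum, then $D=\bar e$ and there is nothing to prove.

Otherwise $\pi(x)>0$ and $\Delta(0,x)=0$. Write $\Delta=\int_0^\infty\I(\Delta>t)\,dt$. Each level set is an upper interval $U$ of doses that excludes $0$, and $w=1$ on $U$. It suffices to show that
\begin{equation}\label{eq:key}
\E[wa(D-\bar e)\,\I(D\in U)\mid x]\ \ge\ L\kappa\,\E[|D-\bar e|\,\I(D\in U)\mid x].
\end{equation}
The assumption on $\kappa$ gives $L\kappa\le\underline a/4$. This proves \eqref{eq:key} when $U\subset[\bar e,1]$.

In the remaining case, the complement of $U$ lies in $[0,\bar e]$ and contains $0$. Put $m_0=b(x)\,a(0,x)\,\pi(x)$. Since $\E[wa(D-\bar e)\mid x]=0$, the left side of \eqref{eq:key} equals
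\[
\E[wa(\bar e-D)\,\I(D\notin U)\mid x]\ \ge\ m_0\bar e .
\]
For the right side,
\[
\underline a\,\E[|D-\bar e|\mid x]\le\E[wa|D-\bar e|\mid x]=2\,\E[wa(\bar e-D)_+\mid x]\le2(m_0+\bar a)\,\bar e .
\]
So \eqref{eq:key} holds if $2L\kappa(m_0+\bar a)\le\underline a\,m_0$. We have $2L\kappa m_0\le\underline a\,m_0/2$. Since $C_0\kappa\le b\pi$, we also have $2L\kappa\bar a\le\underline a^2b\pi/2\le\underline a\,m_0/2$. Adding the two bounds proves (b).

\emph{Part (c).} Let $dP_t=(1+ts)\,dP$, and index the quantities of $P_t$ by $t$. Its design has density $q_t=1+t\,\E[s\mid D,X]$ with respect to $Q$. As above, write $\lambda_t(r_t)-\lambda(r)=a_t(r_t-r)+\beta_t$. Subtracting the two versions of \eqref{eq:foc} gives, for all $\ell\in\mathcal L$,
\begin{equation}\label{eq:path}
\E\big[wq_ta_t\{(\theta_t-\theta)D+g_t-g\}\,\ell\big]=\E[wR_t\,\ell],
\end{equation}
where $R_t=q_ta_t(\mu_t-\mu)+q_t\beta_t+(q_t-1)\lambda(r)$.

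Because $s$ and $\sigma^2$ are bounded, $|\mu_t-\mu|\le C|t|$. By \eqref{eq:H},
\[
|r|\,|S_t(r)-S(r)|\le2\kappa|\mu_t-\mu|+C|t|\,\kappa\,\E[|\varepsilon|\mid D,X]\le C|t| .
\]
Hence $|R_t|\le C|t|(1+|r|)$. Taking $\ell=D-e_{wq_ta_t}$ in \eqref{eq:path} shows that $\theta_t-\theta=O(t)$. Taking $\ell$ to be a function of $X$ then shows that $g_t\to g$ almost everywhere.

Thus $r_t\to r$. The derivative $\lambda_t'(r)$ is jointly continuous in $(t,r)$ by dominated convergence, so $a_t\to\lambda'(r)$ and $e_{wq_ta_t}\to e^\dagger$. Moreover,
\begin{align*}
(\mu_t-\mu)/t&\to\E[\varepsilon s\mid D,X],\\
\beta_t/t&\to r\varpi'(S)\,\E\big[\{H(\varepsilon,r)-S-\varepsilon\,\E[\partial_yH\mid D,X]\}\,s\mid D,X\big].
\end{align*}
Divide \eqref{eq:path} by $t$, with $\ell=D-e_{wq_ta_t}$. Dominated convergence gives $J\,\frac{d}{dt}\theta_t|_{t=0}=\E[\psi s]$. The function $\psi$ has mean zero by \eqref{eq:foc}. By \eqref{eq:H}, $|\psi|\le C(1+|r|+|\varepsilon|)$, so $\psi\in L_2(P)$.

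\emph{Part (d).} Here $r=0$, $S=\sigma^2$ and $\chi=\lambda'(0)=\sigma^{-2}$. Hence $J=K_P$ and $\psi=\sigma^{-2}(D-e^\dagger)\varepsilon$, which has variance $K_P$.
\end{proof}

\subsection{Efficiency}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Let the summary $T$ be regular at $P\in\cP^\circ$, and put $\alpha_P=\E[\phi\varepsilon\mid D,X]/\sigma^2$. For a bounded function $u(D,X)$, let $P_t^u$ be the submodel with score $u\varepsilon/\sigma^2$. For small $|t|$, it has the same design and support as $P$, and its conditional mean is $\mu+tu$. The derivative of $T$ along it is $\E[\alpha_Pu]$.

Taking $u=g(X)$ and $u=D$ shows that $\alpha_P$ is a balancing weight. The conditional Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:bessel}
V_T(P)\ge\E[\alpha_P^2\sigma^2]\ge1/K_P,
\end{equation}
and the last inequality is strict unless $\alpha_P=\alpha_{\sigma^{-2}}$.

Now let $T$ be monotone and regular at two laws $P,\tilde P\in\cP^\circ$ with the same effect. Suppose that $P_t^u\preceq\tilde P_t^u$ for all small $t$ of either sign. By Theorem~\ref{thm:order}, $T(\tilde P_t^u)-T(P_t^u)$ is non-negative, and it vanishes at $t=0$. Its derivative at zero must vanish, so
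\begin{equation}\label{eq:same}
\E[\alpha_Pu]=\E[\alpha_{\tilde P}u].
\end{equation}

\emph{Part (a).} For sufficiency, apply Theorem~\ref{thm:temper} with $b\equiv1$. Take $\kappa(x)=\pi(x)/C_0$ where $\pi(x)>0$, and $\kappa(x)=1/C_0$ elsewhere.

For necessity, suppose that the strata with $\pi(x)=0$ and a varying dose have positive probability. Since $X$ is atomless, they contain a set $A$ such that $v_A=\E[\Var(D\mid X)\I(X\in A)]$ lies strictly between $0$ and $v$. Let $P$ be the law with $Y=\sqrt{c_1}\,Z$. Let $\tilde P$ agree with $P$ outside $A$, and have $Y=\sqrt{c_2}\,(3+Z)$ on $A$.

With $u=D\,\I(X\in A)$, we have $P_t^u\preceq\tilde P_t^u$. If $T$ were efficient at both laws, then \eqref{eq:bessel} and \eqref{eq:same} would give
\[
\frac{v_A}{v}=\frac{v_A/c_2}{v_A/c_2+(v-v_A)/c_1}.
\]
This is false because $c_1<c_2$.

\emph{Part (b).} Take two laws in $\cP^\circ$ with effect $\theta$. Adding a large constant to the outcome of one of them gives a third law whose support lies above both. Since $Q(D=0)=0$, equation \eqref{eq:same} applies to each of the two laws and the third, for every bounded $u$. Hence $\alpha_P$ is the same function $\alpha$ at all these laws.

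By Lyapunov's theorem, there is a set $A$ of strata that carries half of $\E[\alpha^2]$ and half of $v$. Let $Y=\theta D+\sigma(X)Z$, with $\sigma^2=c_1$ on $A$ and $\sigma^2=c_2$ elsewhere. Then
\[
K_PV_T(P)\ge\frac v2\Big(\frac1{c_1}+\frac1{c_2}\Big)\cdot\frac{c_1+c_2}2\,\E[\alpha^2]=\Lambda\,v\,\E[\alpha^2].
\]
Since $\E[\alpha(D-e)]=1$, Cauchy--Schwarz gives $v\,\E[\alpha^2]\ge1$, with equality only for $\alpha=(D-e)/v$.

The PLR coefficient is a monotone summary. Its influence function is $(D-e)(\varepsilon+r_*)/v$, where $r_*$ is the residual of the $L_2(Q)$ projection of $\mu$ on $\mathcal L$. Also $K_P\le\E[(D-e)^2/\sigma^2]$. Kantorovich's inequality, under the law reweighted by $(D-e)^2/v$, gives
\begin{equation}\label{eq:plr}
K_PV_{\mathrm{PLR}}(P)\le\Lambda+\frac{\|r_*\|_2^2}{c_1v}.
\end{equation}
On $\cP^\circ$ we have $r_*=0$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
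Constants here do not depend on the position in the sequence. By \eqref{eq:bessel}, $\Pi\ge1$. By \eqref{eq:plr}, $\Pi\le\Lambda+Ch^2$. On $\cP_h$ we have $c_3/c_2\le K_P\le1/c_1$.

\emph{Part (a).} Use $\tau^\dagger$ with
\[
\kappa=(h\sqrt{\underline\pi})^{1/2},\qquad b(x)=\max\{1,\ C_0\kappa/\pi(x)\}.
\]
Then $h/\kappa\to0$ and $\kappa/\sqrt{\underline\pi}\to0$. In particular $\kappa\to0$, so $\tau^\dagger$ is eventually monotone by Theorem~\ref{thm:temper}(b). We also have
\begin{equation}\label{eq:w}
\E[(w-1)^2\mid X]\le C\kappa^2/\underline\pi\to0,\qquad w-1\le C\kappa/\underline\pi .
\end{equation}

Let $P\in\cP_h$, and put $\ell=r_*-r\in\mathcal L$. By \eqref{eq:foc}, $\E[w\varpi(S)\ell^2]=\E[w\varpi(S)r_*\ell]$. Hence
\[
\|\ell\|_2^2\le Ch\,\big(\|\ell\|_2+\|(w-1)\ell\|_2\big).
\]
On $\{D=0\}$, the function $\ell$ equals its intercept $\ell(0,X)$. Since $v\ge c_3$, this intercept has norm at most $C\|\ell\|_2$. So \eqref{eq:w} gives $\|(w-1)\ell\|_2\le C\|\ell\|_2$. It follows that $\|r\|_2\le Ch$, and that $\|wr\|_2\le Ch(1+\kappa/\underline\pi)\to0$.

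Because $|\varepsilon|\le B$, we have $|H-\varepsilon^2|+|r\,\partial_rH|\le C\min\{1,|r|/\kappa\}$. Therefore
\[
|\lambda'(r)-\sigma^{-2}|\le C\min\{1,|r|/\kappa\},
\]
and the expression in braces in \eqref{eq:score} differs from $\sigma^{-2}\varepsilon$ by at most $C(|r|+\min\{1,|r|/\kappa\})$.

Combine these bounds with \eqref{eq:w} and $h/\kappa\to0$. Uniformly on $\cP_h$, the differences $w\lambda'(r)-\sigma^{-2}$ and $w\{\cdots\}-\sigma^{-2}\varepsilon$ tend to zero in $L_2$. Hence $\|e^\dagger-e_{\sigma^{-2}}\|_2\to0$, $J=K_P+o(1)$ and $\E[\psi^2]=K_P+o(1)$. Thus $K_PV_{\tau^\dagger}(P)\to1$ uniformly.

\emph{Setup for parts (b) and (c).} Let $T$ be a monotone summary with $K_PV_T(P)\le\rho$ on $\cP_h$.

We first bound the change of $T$ along a segment $P_s=(1-s)P_0+sP_1$ that lies in $\cP_h$. Let $p_0,p_1,p_s$ be densities with respect to a common measure. For $0<s<1$, the segment is a submodel through $P_s$ with the bounded score $(p_1-p_0)/p_s$. Its information is $I_s=\int(p_1-p_0)^2/p_s$. If $K_{P_s}\ge K$ along the segment, then Cauchy--Schwarz and continuity at the endpoints give
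\begin{equation}\label{eq:segment}
|T(P_1)-T(P_0)|\le\sqrt{\rho/K}\int_0^1\sqrt{I_s}\,ds .
\end{equation}
We use two facts about $I_s$.
\begin{itemize}
\item A set of $(D,X)$ with probability $q$ contributes at most $q/\{s(1-s)\}$ to $I_s$. This holds because $(p_1-p_0)^2/p_s\le p_1/s+p_0/(1-s)$.
\item Suppose that $Y=m(D,X)+\varsigma(X)Z$ under $P_0$. To \emph{tilt by} $u(D,X)$ means to give the sign the conditional mean $u/\varsigma$. This adds $u$ to the conditional mean of $Y$. Along the segment from $P_0$ to its tilt, the conditional variance is $\varsigma^2-s^2u^2$, and $I_s=\E[u^2/(\varsigma^2-s^2u^2)]$.
\end{itemize}

Fix $c_1<\gamma_1<\gamma_2<c_2$, and put $c=\sqrt{\gamma_2}-\sqrt{\gamma_1}$ and $\gamma=\sqrt{\gamma_1\gamma_2}$. Choose a set $A$ of strata that carries half of $v$. Let $\sigma_1^2(x)$ equal $\gamma_1$ on $A$ and $\gamma_2$ elsewhere, and let $\sigma_2^2=\gamma_1+\gamma_2-\sigma_1^2$. Both variance functions have $K_P=K^*$, where
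\[
K^*=\frac v2\Big(\frac1{\gamma_1}+\frac1{\gamma_2}\Big),\qquad \E[(D-e)^2\sigma_j^2]=\gamma^2K^*\quad(j=1,2).
\]

Put $t=h/(2c_2)$. For $\varphi:[0,1]\to[0,1]$, let $P^\varphi$ be generated by the curves
\[
Y^\varphi(d)=t\sigma_1^2(X)\,d+c\,\varphi(d)+\{(1-\varphi(d))\,\sigma_2(X)+\varphi(d)\,\sigma_1(X)\}Z .
\]
Write $P^0$ and $P^1$ for the cases $\varphi\equiv0$ and $\varphi\equiv1$. Choose $\nu\in(0,1)$ with $q=Q(D<\nu)\le\bar\pi+h^3$, and let $\varphi_0(d)=\min\{d/\nu,1\}$. Then
\[
Y^{\varphi_0}(d)-Y^0(d)=\varphi_0(d)\,\{c+(\sigma_1-\sigma_2)Z\},
\]
and the factor in braces is non-negative. This is an improvement, so
\begin{equation}\label{eq:improve}
T(P^0)\le T(P^{\varphi_0}).
\end{equation}

Tilting $P^0$ by $t\sigma_2^2(D-e)$ gives a law with constant effect $t(\gamma_1+\gamma_2)$. Along this segment, the slope in every stratum lies in $[0,h]$, and the variance only decreases, by $O(h^2)$. So the segment lies in $\cP_h$ for small $h$, and $K_{P_s}\ge K^*$ on it. By \eqref{eq:segment},
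\begin{equation}\label{eq:leg}
T(P^0)\ge t(\gamma_1+\gamma_2)-(1+o(1))\,t\gamma\sqrt\rho .
\end{equation}

\emph{Part (c).} Tilting $P^1$ by $-t\sigma_1^2(D-e)$ gives a law with zero effect. The same argument yields $T(P^1)\le(1+o(1))\,t\gamma\sqrt\rho$.

Choose an integer $N$ with $\sqrt{\gamma_2}+c/N<\sqrt{c_2}$, and let $\varphi_j=\max\{\varphi_0,j/N\}$ for $j=0,\dots,N$. Mixtures of $P^{\varphi_j}$ and $P^{\varphi_{j+1}}$ have conditional variance at least $\gamma_1$, and errors bounded by $\sqrt{\gamma_2}+c/N$. Their conditional means lie within $h/2+c\sqrt q$ of a constant in $L_2(Q)$. Since $q=o(h^2)$, they eventually belong to $\cP_h$.

Consecutive laws in this chain differ only on $\{D<\nu\}$. So \eqref{eq:segment} gives
\[
|T(P^{\varphi_0})-T(P^1)|\le CN\sqrt{\rho q}=o(t)\sqrt\rho .
\]
Together with \eqref{eq:improve} and \eqref{eq:leg}, this gives $\gamma_1+\gamma_2\le(2\gamma+o(1))\sqrt\rho$. The $o(1)$ term does not depend on $T$. Hence $\liminf\Pi\ge(\gamma_1+\gamma_2)^2/(4\gamma_1\gamma_2)$. Letting $\gamma_1\downarrow c_1$ and $\gamma_2\uparrow c_2$ proves (c).

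\emph{Part (b).} Now $q\le C_1t^2$ for a constant $C_1$. Choose $\gamma_1<\gamma_2$ so close together that $\sqrt{\gamma_2}+c<\sqrt{c_2}$ and $c\sqrt q\le h/2$ along the sequence. For a fixed $M>0$, let $P'$ be the tilt of $P^1$ by
\[
u=-t(M+\sigma_1^2)(D-e).
\]
This law has constant effect $-Mt$. Consider the segment from $P^{\varphi_0}$ directly to $P'$.

On $\{D\ge\nu\}$, the segment is a tilting segment. On $\{D<\nu\}$, it mixes two laws whose means differ by at most $c+o(1)$. At position $s$, its conditional mean lies within $h/2+c\sqrt q\le h$ of a function with constant effect $-sMt$. So the segment lies in $\cP_h$ for small $h$. Its conditional variance exceeds $\sigma_1^2$ only on a set of probability $q\to0$, so $K_{P_s}\ge K^*-o(1)$.

The triangle inequality gives $\E[u^2/\sigma_1^2]\le t^2K^*(M+\gamma)^2$. Hence
\[
I_s\le(1+o(1))\,t^2K^*(M+\gamma)^2+\frac{C_1t^2}{s(1-s)} .
\]
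By \eqref{eq:segment},
\[
T(P^{\varphi_0})\le-Mt+(1+o(1))\,t\sqrt\rho\,(M+\gamma+\delta_M),
\]
where
\[
\delta_M=\int_0^1\bigg[\Big\{(M+\gamma)^2+\frac{C_1c_2/c_3}{s(1-s)}\Big\}^{1/2}-(M+\gamma)\bigg]ds .
\]
By dominated convergence, $\delta_M\to0$ as $M\to\infty$. Combining the last bound with \eqref{eq:improve} and \eqref{eq:leg} gives
\[
\liminf\sqrt\Pi\ \ge\ \frac{M+\gamma_1+\gamma_2}{M+2\gamma+\delta_M}.
\]
Since $\gamma_1+\gamma_2>2\gamma$, the right side exceeds one for large $M$. This proves (b). The last statement of the theorem follows from (a) and from (b) applied to subsequences.
\end{proof}

\subsection{Estimation}

\begin{proof}[Proof of Theorem~\ref{thm:dml}]
Fix a fold and condition on the other folds. The true components of $\eta$ are bounded. In particular, the first equation in \eqref{eq:normal} forces $|g|\le\|\mu\|_\infty+|\theta|$. Let $\delta(D,X)$ be the sum of the absolute errors of the components of $\hat\eta$, so that $\|\delta\|_2=o_P(n^{-1/4})$.

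Define $\mathcal S(m,r)=\E[H(Y-m,r)\mid D,X]$ and $G(m,r)=r\varpi(\mathcal S(m,r))$. On bounded sets, both have bounded derivatives up to order two. At the true values, $G=\lambda(r)$, $\partial_rG=\lambda'(r)$ and $\partial_rG+\partial_mG=\chi$.

At $\hat\eta$, the conditional mean given $(D,X)$ of the expression in braces in \eqref{eq:score} is
\begin{align*}
&\hat r\big\{\varpi(\hat S)+\varpi'(\hat S)(\mathcal S(\hat\mu,\hat r)-\hat S)\big\}-\hat\chi\,(\hat\mu-\mu)\\
&\qquad=G(\hat\mu,\hat r)-\chi\,(\hat\mu-\mu)+O(\delta^2)\\
&\qquad=\lambda(r)-\lambda'(r)\{(\hat\theta-\theta)D+\hat g-g\}+O(\delta^2).
\end{align*}
The first equality expands $\varpi$ around $\hat S$ and uses $\mathcal S(\hat\mu,\hat r)-\hat S=O(\delta)$. The second expands $G$ around $(\mu,r)$.

Multiply by $D-\hat e^\dagger$ and take expectations. The term in $\lambda(r)$ vanishes by \eqref{eq:foc}. Since $\E[\lambda'(r)(D-e^\dagger)\mid X]=0$, we obtain
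\[
\E[\psi(O;\hat\eta)]=-J(\hat\theta-\theta)+O(\|\delta\|_2^2).
\]
The score is Lipschitz in $\eta$ on bounded sets, so $\|\psi(\cdot;\hat\eta)-\psi(\cdot;\eta)\|_2=o_P(1)$. By Chebyshev's inequality, the fold average of $\psi(O;\hat\eta)$ equals
\[
\bar\psi_k-J(\hat\theta-\theta)+o_P(n^{-1/2}),
\]
where $\bar\psi_k$ is the fold average of the true score. The estimator on this fold therefore has error
\[
\bar\psi_k/\hat J+(1-J/\hat J)(\hat\theta-\theta)+o_P(n^{-1/2})=\bar\psi_k/J+o_P(n^{-1/2}).
\]
Averaging over folds and applying the central limit theorem gives the limit law. The variance estimator is consistent because the estimated scores are bounded and converge in $L_2$.
\end{proof}

\end{document}
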